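# THE OPERATOR-INDEPENDENT RELAXATION OF ACCRETIVE CONTROL PROBLEMS IN SEPARABLE BANACH SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study nonconvex optimal control problems driven by an $m$-accretive operator $A$ in a separable Banach space $X$, with bounded control sets and Lipschitz data. We determine the largest set of forcing terms and the smallest cost integrand that relax the problem for every such $A$. The integrand is a second conjugate in which the duality pairing is replaced by the upper semi-inner product, and the set is a hull that need not be convex. This result requires neither compactness nor any condition on the norm. We deduce that convexification is valid for all $A$ if and only if $X$ is Gâteaux smooth. The same condition characterizes the existence of relaxed optimal pairs for all compact systems with reflexive control space. Finally, the worst-case error in rounding a convexified control with $N$ equal steps is, up to absolute constants, the inverse of the modulus of convexity of $X^*$ at $1/N$.

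## 1. Introduction

Let $X$ be a real separable Banach space and $T=[0,b]$. The subject of this paper is the problem

$$
\begin{cases}
I(x,u)=\int_0^b L(t,x(t),u(t))\,dt\to\inf=m,\\
x'(t)+A(t,x(t))\ni G(t,x(t))u(t)\ \text{ on } T,\\
x(0)=x_0,\quad u(t)\in U(t,x(t))\ \text{ for a.a. } t\in T,
\end{cases}\tag{1.1}
$$

where $A$ is accretive and no convexity is assumed. Such a problem may have no optimal pair, so one passes to a larger, relaxed problem. Following Gasiński-Papageorgiou [14], a relaxation is called *admissible* when:

**(a)** it contains the original system;

**(b)** its states are uniform limits of original states;

**(c)** its value is $m$, and this value is attained.

It is proved in [14] that convexification is admissible for monotone equations on an evolution triple with compact embedding. There $U$ is replaced by its closed convex hull, $L$ is replaced by a second conjugate, and Young measures are not needed. The authors suggest an extension to the dissipative operators of nonlinear semigroup theory. The natural setting for these is a general Banach space, and the main examples live in $L^1$ and in spaces of continuous functions. We show that convexification is then, in general, the wrong operation, and we find the one that replaces it.

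Let $(\cdot,\cdot)_+$ be the upper semi-inner product of $X$ (see Section 2). For a nonempty bounded set $C\subseteq X$ define

$$
C^\diamond=\Big\{w\in X:\ \inf_{v\in C}(v-w,z)_+\le 0\ \text{ for all } z\in X\Big\}.\tag{1.2}
$$

Put $F(t,x)=G(t,x)U(t,x)$ and

$$
\Lambda(t,x,w)=\sup_{z\in X}\ \inf_{u\in U(t,x)}\big\{L(t,x,u)+(G(t,x)u-w,z)_+\big\}.\tag{1.3}
$$

Under the Lipschitz and boundedness hypotheses of Section 2, we prove the following.

1. The problem with forcing terms in $F^\diamond$ and integrand $\Lambda$ satisfies (a) and (b) and has value $m$ (Theorem 3.5). If the approximation of states and costs is to hold for every $m$-accretive operator, then no point can be added to $F^\diamond$ and no value of $\Lambda$ can be lowered (Theorem 3.6). For a particular operator a larger relaxation may be valid.

2. Let the control space be reflexive. Convexification satisfies (b) for all data if and only if $X$ is smooth, and the same is true of the equality of values. The relaxation in item 1 is admissible for all data satisfying a compactness hypothesis if and only if $X$ is smooth (Theorem 4.4).

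3. For fixed control sets in the unit ball of $X$, the worst-case error in rounding a convexified control with $N$ equal steps is comparable to $\delta_{X^*}^{-1}(1/N)$, with absolute constants (Theorem 5.3).

The hull $C^\diamond$ is the closed convex hull in a smooth space. In $\ell_\infty^n$ it is a rectilinear hull. In $L^1(0,1)$ it adds nothing to a closed uniformly integrable set.

Earlier relaxation theorems concern the convex hull. We refer to Filippov [12] for ordinary differential inclusions, Frankowska [13] for semilinear ones, and Papageorgiou-Rădulescu-Repovš [19] for maximal monotone maps in $\mathbb R^N$. For $m$-dissipative operators the closest works are Cârjă-Donchev-Postolache [8] and Bilal-Cârjă-Donchev-Javaid-Lazu [3]. Density of states under smoothness assumptions belongs to this line of work, and we claim no novelty for that implication. Crandall-Liggett [9] and Bothe [5] found pathological accretive operators for particular nonsmooth norms; in [5] a convex-valued perturbation in $\mathbb R^4$ has no solution. Our test operators are in the spirit of these examples. The new points here are formulas (1.2) and (1.3), their optimality, the necessity of smoothness in every space, and the two-sided rounding estimate.

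The approximation argument combines the extremal aiming of Krasovskii-Subbotin [17], a maximality argument familiar from viability theory, and Filippov's iteration [12].

## 2. Mathematical background - hypotheses

For multivalued analysis we refer to Hu-Papageorgiou [16], for accretive operators to Barbu [1], and for smoothness to Deville-Godefroy-Zizler [10]. Measurability on $T$ means Lebesgue measurability, $h(\cdot,\cdot)$ is the Hausdorff distance, and $|C|=\sup_{v\in C}\|v\|$.

We use two facts from [16]. First, a measurable multifunction with nonempty closed values in a separable Banach space has a *Castaing representation*, that is, a sequence of measurable selections which is pointwise dense in it. Second, the projection onto $T$ of a product measurable subset of $T\times X$ is measurable.

The duality map is $J(z)=\{\varphi\in X^*:\langle\varphi,z\rangle=\|z\|^2=\|\varphi\|^2\}$. We write

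$$
[z,v]=\inf_{\lambda>0}\frac{\|z+\lambda v\|-\|z\|}{\lambda},
$$

$$
(v,z)_+=\|z\|\,[z,v]=\max_{\varphi\in J(z)}\langle\varphi,v\rangle=\inf_{\lambda>0}\frac{\|z+\lambda v\|^2-\|z\|^2}{2\lambda}.
$$

Thus $(v,z)_+$ is sublinear and $\|z\|$-Lipschitz in $v$, positively homogeneous in $z$, and jointly upper semicontinuous.

The space $X$ is *smooth* if its norm is Gâteaux differentiable off the origin, or equivalently if $J$ is single-valued. In that case $J$ is norm-to-weak$^*$ continuous. If the norm is Fréchet differentiable off the origin, $J$ is norm-to-norm continuous. In every Banach space the range of $J$ is norm dense in $X^*$, by the Bishop-Phelps theorem.

An operator $A\subseteq X\times X$ is *$m$-accretive* if $(\mathrm{id}+\lambda A)^{-1}$ is an everywhere defined nonexpansive map for every $\lambda>0$. The next result is due to Bénilan [2]; see also Barbu [1] and Bothe [6, Proposition 2.1].

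**Lemma 2.1.** *If $A$ is $m$-accretive, $x_0\in\overline{D(A)}$ and $f\in L^1(T;X)$, then the problem $x'+Ax\ni f$, $x(0)=x_0$, has a unique mild solution $Sf\in C(T;X)$. Every strong solution is mild. For $z=Sf-Sg$ and $s\le t$ we have*

$$
\|z(t)\|\le\|z(s)\|+\int_s^t[z,f-g]\,d\tau,\qquad
\|z(t)\|^2\le\|z(s)\|^2+2\int_s^t(f-g,z)_+\,d\tau.\tag{2.1}
$$

**Lemma 2.2.** *If $C\subseteq X$ is nonempty and bounded, then $\overline C\subseteq C^\diamond\subseteq\overline{\operatorname{conv}}\,C$. If $X$ is smooth, then $C^\diamond=\overline{\operatorname{conv}}\,C$.*

*Proof.* The first inclusion follows from $(v-w,z)_+\le\|z\|\|v-w\|$. If $w\notin\overline{\operatorname{conv}}\,C$, then $\inf_{v\in C}\langle\varphi,v-w\rangle>0$ for all $\varphi$ in a nonempty open subset of $X^*$. This open set meets some $J(z)$, so $w\notin C^\diamond$. If $X$ is smooth, each $(\cdot,z)_+$ is a continuous linear functional, and so has the same infimum over $C-w$ as over its closed convex hull. ∎

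A direction $v$ illuminates a point $z$ of the unit sphere, in the sense of Boltyanski (see [4]), exactly when $[z,v]<0$. So (1.2) is a non-strict form of the requirement that $C-w$ illuminate the whole sphere.

**Example 2.3.** (i) In $\ell_\infty^n$ we have $[z,v]=\max\{v_i\operatorname{sgn}z_i:|z_i|=\|z\|\}$ for $z\neq0$, so it suffices to test (1.2) with $z\in\{-1,1\}^n$. For compact $C$, it follows that $w\in C^\diamond$ if and only if every closed coordinate orthant with vertex $w$ meets $C$. Thus the hull of $\{-1,1\}^n$ is the cube. The hull of $\{(0,0),(1,0),(0,1)\}$ consists of two sides of the triangle.

(ii) In $L^1(0,1)$, for $z=\chi_{(0,\eta)}$ we have $[z,v]\ge\|v\|-2\int_0^\eta|v|$. Letting $\eta\to0$ shows that $C^\diamond=\overline C$ for every bounded uniformly integrable set $C$.

The control space $Y$ is a separable Banach space. Our hypotheses on the data of (1.1) are as follows.

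**H(A):** The problem $x'+A(t,x)\ni f$, $x(0)=x_0$, has a solution map $S:L^1(T;X)\to C(T;X)$ such that, for all $f,g$ and all $t\in T$,

$$
\|Sf(t)-Sg(t)\|^2\le2\int_0^t(f-g,Sf-Sg)_+\,ds.\tag{2.2}
$$

By Brezis [7, Lemma A.5], inequality (2.2) implies

$$
\|Sf(t)-Sg(t)\|\le\int_0^t\|f-g\|\,ds.\tag{2.3}
$$

**Remark 2.4.** By Lemma 2.1, H(A) holds for every $m$-accretive operator. It also holds in the pivot space $H$ of an evolution triple for the time-dependent monotone operators of [14], whether or not the embedding is compact. Indeed, integration by parts gives (2.2) for bounded $f,g$, and (2.3) extends $S$ to $L^1(T;H)$.

**H(G):** $G:T\times X\to\mathcal L(Y;X)$ satisfies:

(i) $t\mapsto G(t,x)u$ is measurable for all $x,u$;

(ii) on each bounded set, $G(t,\cdot)$ is Lipschitz with a constant that is integrable in $t$;

(iii) $\|G(t,x)\|\le a_1(t)(1+\|x\|)$, with $a_1\in L^1(T)$.

**H(U):** $U$ is a multifunction from $T\times X$ to $Y$ with nonempty closed values, and for some $c>0$:

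(i) $U(\cdot,x)$ is measurable for all $x$;

(ii) $h(U(t,x),U(t,y))\le c\|x-y\|$;

(iii) $|U(t,x)|\le c$.

**H(L):** $L:T\times X\times Y\to\mathbb R$ satisfies:

(i) $L(\cdot,x,u)$ is measurable for all $x,u$;

(ii) on each bounded set, $L(t,\cdot,\cdot)$ is Lipschitz with a constant that is integrable in $t$;

(iii) $L(\cdot,0,0)\in L^1(T)$.

The admissible pairs of the original, convexified and relaxed systems are

$$
\begin{aligned}
P&=\{(x,u):\ x=S(G(\cdot,x)u),\ u(t)\in U(t,x(t))\text{ a.e.}\},\\
P_c&=\{(x,u):\ x=S(G(\cdot,x)u),\ u(t)\in\overline{\operatorname{conv}}\,U(t,x(t))\text{ a.e.}\},\\
P_r&=\{(x,w):\ x=Sw,\ w(t)\in F(t,x(t))^\diamond\text{ a.e.}\}.
\end{aligned}
$$

Here $x\in C(T;X)$, $u\in L^1(T;Y)$ and $w\in L^1(T;X)$. The corresponding sets of states are denoted by $\mathcal Y,\mathcal Y_c,\mathcal Y_r\subseteq C(T;X)$.

By (2.3), Lemma 2.2 and Gronwall's inequality, all these states are bounded by a constant $R$ depending only on $\|S0\|_\infty$, $c$ and $a_1$. Compose $G$ and $L$, in the state variable, with the radial retraction onto the ball of radius $R$. This preserves H(G)(iii), so it changes neither the admissible pairs nor their costs. We may therefore assume that, for some $a\in L^1(T)$, all $x,y\in X$ and all $\|u\|,\|v\|\le c$,

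$$
\begin{aligned}
&\|G(t,x)\|\le a(t),&&\|G(t,x)-G(t,y)\|\le a(t)\|x-y\|,\\
&|L(t,x,u)|\le a(t),&&|L(t,x,u)-L(t,y,v)|\le a(t)(\|x-y\|+\|u-v\|).
\end{aligned}\tag{2.4}
$$

By H(U), the multifunction $U(\cdot,x(\cdot))$ is measurable whenever $x$ is.

## 3. Relaxation without conditions on the norm

We begin with the elementary properties of the integrand (1.3).

**Proposition 3.1.** *If hypotheses H(G), H(U), H(L) and (2.4) hold, then:*

*(i) $\Lambda(t,x,G(t,x)u)\le L(t,x,u)$ for $u\in U(t,x)$;*

*(ii) if $w\in F(t,x)^\diamond$, then $\Lambda(t,x,w)$ lies between the infimum and the supremum of $L(t,x,\cdot)$ on $U(t,x)$, and otherwise $\Lambda(t,x,w)=+\infty$;*

*(iii) $t\mapsto\Lambda(t,x(t),w(t))$ is measurable whenever $x$ and $w$ are.*

*Proof.* Assertion (i) is immediate. In (ii), the choice $z=0$ gives the lower bound and (1.2) gives the upper bound. If $z$ violates (1.2), replace it by $\lambda z$ in (1.3) and let $\lambda\to+\infty$.

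For (iii), use a Castaing representation of $U(\cdot,x(\cdot))$. The infimum in (1.3) becomes a countable infimum of product measurable functions of $(t,z)$. Its supremum over $z$ is measurable by the projection theorem. ∎

The next proposition replaces the weak norm approximation used in [14]. Rather than averaging the controls, we select them according to the current error in the state.

**Proposition 3.2.** *Assume H(A). Let $f,f_i\in L^1(T;X)$ and $r,r_i\in L^1(T)$, $i\ge1$, all be dominated by one function $\rho\in L^1(T)$. Suppose that for a.a. $t\in T$,*

$$
\inf_{i\ge1}\big\{r_i(t)+(f_i(t)-f(t),z)_+\big\}\le r(t)\quad\text{for all } z\in X.\tag{3.1}
$$

*Then for every $\varepsilon>0$ there is a measurable $\iota:T\to\{1,2,\dots\}$ such that*

$$
\|Sf_\iota-Sf\|_\infty\le\varepsilon,\qquad\int_0^br_\iota\,dt\le\int_0^br\,dt+\varepsilon,
$$

*where $f_\iota(t)=f_{\iota(t)}(t)$ and $r_\iota(t)=r_{\iota(t)}(t)$.*

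*Proof.* Put $f_0=f$ and $r_0=r$, and fix $\eta>0$. By Lusin's theorem there is a compact set $T_0\subseteq T$ with $\int_{T\setminus T_0}\rho\le\eta$, on which (3.1) holds and all the restrictions of $f_i,r_i$, $i\ge0$, are continuous.

Consider the pairs $(s,\iota)$ in which $s\in T$, the map $\iota:[0,s)\to\{0,1,\dots\}$ is measurable and vanishes exactly outside $T_0$, and

$$
r_\iota(t)-r(t)+\frac1\eta\,(f_\iota(t)-f(t),z(t))_+<\eta\quad\text{for all } t<s.\tag{3.2}
$$

Here $z=Sf_\iota-Sf$. By (2.3), the restriction of $z$ to $[0,s]$ does not depend on how $\iota$ is extended to $T$.

Order these pairs by extension. The family is nonempty, since $s=0$ is allowed. The union of a chain is again such a pair; measurability follows by passing to a countable cofinal subchain. By Zorn's lemma there is a maximal pair $(s,\iota)$.

Suppose that $s<b$. If $s\in T_0$, apply (3.1) at time $s$ to the vector $z(s)/\eta$. This gives $i\ge1$ with

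$$
r_i(s)-r(s)+\frac1\eta\,(f_i(s)-f(s),z(s))_+<\eta.
$$

If $s\notin T_0$, take $i=1$. Extend $\iota$ by $i$ on $T_0\cap[s,b]$ and by $0$ on the rest of $[s,b]$. The new function $z$ is continuous and has the same value at $s$.

Outside $T_0$ the left-hand side of (3.2) is zero. If $s\notin T_0$, this covers a neighbourhood of $s$. If $s\in T_0$, upper semicontinuity of $(\cdot,\cdot)_+$ gives (3.2) for all $t\in T_0$ with $t\ge s$ close to $s$. In both cases maximality is contradicted. Hence $s=b$.

Integrating (3.2) and using (2.2), we get

$$
\frac1{2\eta}\|z(t)\|^2+\int_0^t(r_\iota-r)\,ds\le\eta b\quad\text{for all } t\in T.
$$

Therefore $\|z\|_\infty^2\le2\eta(\eta b+2\|\rho\|_1)$ and $\int_0^br_\iota\le\int_0^br+\eta b$. Finally, replace the value $0$ of $\iota$ by $1$. This changes $Sf_\iota$ and $\int_0^br_\iota$ by at most $2\eta$. It remains to take $\eta$ small. ∎

The dependence of the data on the state is handled by Filippov's iteration.

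**Proposition 3.3.** *Assume H(A), H(G), H(U) and (2.4). Let $y\in C(T;X)$, let $v$ be a measurable selection of $U(\cdot,y(\cdot))$, and put $d=\|S(G(\cdot,y)v)-y\|_\infty$. Then there is $(x,u)\in P$ with*

$$
\|x-y\|_\infty\le c_1d,\qquad\|u-v\|_\infty\le2cc_1d,\qquad\text{where } c_1=\exp(3c\|a\|_1).
$$

*In particular, $P\ne\emptyset$.*

*Proof.* Let $y_0=y$ and $v_0=v$. Given $(y_j,v_j)$, put $y_{j+1}=S(G(\cdot,y_j)v_j)$ and $\Delta_j(t)=\|y_{j+1}(t)-y_j(t)\|$. Choose a measurable selection $v_{j+1}$ of $U(\cdot,y_{j+1})$ with $\|v_{j+1}-v_j\|\le2c\Delta_j$. To do so, keep $v_j$ where $\Delta_j=0$, and elsewhere take the first member of a Castaing representation that satisfies the inequality.

By (2.3) and (2.4), $\Delta_{j+1}(t)\le3c\int_0^ta\Delta_j\,ds$. Hence

$$
\Delta_j(t)\le\frac d{j!}\Big(3c\int_0^ta\,ds\Big)^j.
$$

So $(y_j,v_j)$ converges uniformly to a pair $(x,u)$ satisfying the stated bounds. By H(U)(ii), (2.3) and (2.4), this pair belongs to $P$. ∎

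The following operators will show that nothing was lost in Proposition 3.2.

**Proposition 3.4.** *Let $e,w\in X$ with $\|e\|=1$, and define*

$$
D(A_{e,w})=\mathbb Re,\qquad A_{e,w}(\mu e)=\{y\in X:\ [e,y-w]=0\}.
$$

*Then $A_{e,w}$ is $m$-accretive. For $x_0=0$ its solution map is*

$$
Sf(t)=\Big(\int_0^t[e,f(s)-w]\,ds\Big)e.\tag{3.3}
$$

*Proof.* The function $[e,\cdot]=\max_{\varphi\in J(e)}\varphi$ is $1$-Lipschitz and positively homogeneous, and

$$
[e,v+\mu e]=[e,v]+\mu\quad\text{for all }\mu\in\mathbb R.\tag{3.4}
$$

Thus $v\in\mu e+\lambda A_{e,w}(\mu e)$ if and only if $\mu=[e,v-\lambda w]$. The resolvent is therefore $v\mapsto[e,v-\lambda w]e$, which is everywhere defined and nonexpansive.

If $x$ denotes the right-hand side of (3.3), then (3.4) gives $[e,f-x'-w]=0$ a.e. So $x$ is a strong solution. ∎

We now define the relaxed problem:

$$
I_r(x,w)=\int_0^b\Lambda(t,x(t),w(t))\,dt\to\inf=m_r,\qquad(x,w)\in P_r.\tag{3.5}
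$$

**Theorem 3.5.** *If hypotheses H(A), H(G), H(U) and H(L) hold, then for every $(x,w)\in P_r$ there are pairs $(x_n,u_n)\in P$ such that*

$$
x_n\to x\ \text{ in } C(T;X),\qquad\limsup_{n\to\infty}I(x_n,u_n)\le I_r(x,w).
$$

*Moreover, $\emptyset\ne\mathcal Y\subseteq\mathcal Y_r\subseteq\overline{\mathcal Y}$ and $m=m_r$.*

*Proof.* Let $\{v_i\}$ be a Castaing representation of $U(\cdot,x(\cdot))$, and set

$$
f_i=G(\cdot,x)v_i,\qquad r_i=L(\cdot,x,v_i),\qquad f=w,\qquad r=\Lambda(\cdot,x,w).
$$

By (2.4), Lemma 2.2 and Proposition 3.1, these functions are measurable and dominated by $(1+c)a$. The expression in braces in (1.3) is continuous in $u$, so (3.1) holds.

Apply Proposition 3.2 with $\varepsilon=1/n$. We obtain a selection $v=v_\iota$ of $U(\cdot,x(\cdot))$ with

$$
\|S(G(\cdot,x)v)-x\|_\infty\le\frac1n,\qquad\int_0^bL(t,x,v)\,dt\le I_r(x,w)+\frac1n.
$$

Proposition 3.3 and (2.4) now give $(x_n,u_n)\in P$ with $\|x_n-x\|_\infty\le c_1/n$ and

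$$
I(x_n,u_n)\le I_r(x,w)+\frac{1+(1+2c)c_1\|a\|_1}{n}.
$$

This proves the first assertion, and with it $\mathcal Y_r\subseteq\overline{\mathcal Y}$ and $m\le m_r$.

Conversely, $P\ne\emptyset$ by Proposition 3.3. If $(x,u)\in P$, then $(x,G(\cdot,x)u)\in P_r$, and its relaxed cost is at most $I(x,u)$ by Proposition 3.1(i). ∎

The definitions of $F^\diamond$ and $\Lambda$ use only the data at a fixed point $(t,x)$. Their optimality is therefore a statement about constant data.

**Theorem 3.6.** *Let $G,U,L$ satisfy H(G), H(U), H(L) and be independent of $(t,x)$. For $w\in X$ and $r\in\mathbb R$, the following are equivalent.*

*(i) $\Lambda(w)\le r$.*

*(ii) For every $m$-accretive $A$ and every $x_0\in\overline{D(A)}$, there are $(x_n,u_n)\in P$ with $x_n\to Sw$ in $C(T;X)$ and $\limsup_nI(x_n,u_n)\le br$.*

*In particular, $w\in F^\diamond$ if and only if $Sw\in\overline{\mathcal Y}$ for all such $A$ and $x_0$.*

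*Proof.* Proposition 3.1(ii) and Theorem 3.5 show that (i) implies (ii).

Assume (ii), fix $z\in X$, and write $z=\|z\|e$ with $\|e\|=1$. Take $A=A_{e,w}$ and $x_0=0$. By (3.3), $Sw=0$ and $x_n=\mu_ne$, where

$$
\|z\|\,\mu_n(b)=\int_0^b(Gu_n-w,z)_+\,dt.
$$

Consequently,

$$
b\inf_{u\in U}\{L(u)+(Gu-w,z)_+\}\le I(x_n,u_n)+\|z\|\,\mu_n(b).
$$

Since $\mu_n(b)\to0$, the infimum is at most $r$. Taking the supremum over $z$ gives (i).

For the last assertion, take $r=\sup_UL$ and use Proposition 3.1(ii). ∎

**Remark 3.7.** With $Y=X$ and $G=\mathrm{id}$, these theorems give the exact operator-independent form of the Filippov-Ważewski theorem for $x'+Ax\ni f\in F(t,x)$, where $F$ is bounded and Lipschitz. By Example 2.3(ii), accretivity alone allows no enlargement of a closed uniformly integrable control set in $L^1(0,1)$. Convexification of such a set must rely on further properties of the equation.

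## 4. Admissible relaxation

Throughout this section $Y$ is separable and reflexive. Let $\hat L(t,x,u)$ equal $L(t,x,u)$ for $u\in U(t,x)$ and $+\infty$ otherwise. Let $\hat L^{**}$ be its second conjugate in $u$. The relaxation used in [14] is

$$
I_c(x,u)=\int_0^b\hat L^{**}(t,x(t),u(t))\,dt\to\inf=m_c,\qquad(x,u)\in P_c.\tag{4.1}
$$

The integrand is measurable by the argument of Proposition 3.1(iii), and clearly $m_c\le m$.

The set

$$
\Gamma(t,x)=\overline{\operatorname{conv}}\,\{(u,L(t,x,u)):u\in U(t,x)\}
$$

is weakly compact. Hence $\Gamma(t,x)+\{0\}\times\mathbb R_+$ is closed, and it is the epigraph of $\hat L^{**}(t,x,\cdot)$. With the convention $\min\emptyset=+\infty$, this gives

$$
\hat L^{**}(t,x,u)=\min\{r:(u,r)\in\Gamma(t,x)\}.\tag{4.2}
$$

This value is finite exactly for $u\in\overline{\operatorname{conv}}\,U(t,x)$.

**Proposition 4.1.** *If hypotheses H(G), H(U), H(L) hold, then*

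$$
\Lambda(t,x,w)\ge\Lambda_c(t,x,w):=\min\{\hat L^{**}(t,x,u):G(t,x)u=w\}.
$$

*Equality holds if $X$ is smooth.*

*Proof.* We suppress $(t,x)$. The epigraph of $\Lambda_c$ is the sum of the weakly compact convex set $\{(Gu,r):(u,r)\in\Gamma\}$ and the ray $\{0\}\times\mathbb R_+$. So $\Lambda_c$ is proper, convex and lower semicontinuous. By the Fenchel-Moreau theorem,

$$
\Lambda_c(w)=\sup_{\varphi\in X^*}\inf_{u\in U}\{L(u)+\langle\varphi,Gu-w\rangle\}.
$$

The infimum is Lipschitz in $\varphi$, so the supremum may be restricted to the dense range of $J$. For $\varphi\in J(z)$ we have $\langle\varphi,\cdot\rangle\le(\cdot,z)_+$, with equality when $X$ is smooth. ∎

In a smooth space the controls can also be approximated, in the weak norm $\|u\|_w=\sup_t\|\int_0^tu\,ds\|$.

**Proposition 4.2.** *If $X$ is smooth, hypotheses H(A), H(G), H(U), H(L) hold and $(x,u)\in P_c$, then there are $(x_n,u_n)\in P$ with*

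$$
x_n\to x\ \text{ in } C(T;X),\qquad\|u_n-u\|_w\to0,\qquad\limsup_nI(x_n,u_n)\le I_c(x,u).
$$

*Proof.* Being separable, $Y$ has an equivalent smooth norm [10]. With this norm, $\tilde X=X\oplus_2Y$ is smooth, and its semi-inner product is the sum of those of the two factors. Put

$$
\tilde S(f,g)(t)=\Big(Sf(t),\int_0^tg\,ds\Big),\qquad\tilde G(t,(x,y))v=(G(t,x)v,v),
$$

and let $U$ and $L$ be independent of $y$. These data satisfy our hypotheses on $\tilde X$.

By Proposition 4.1, their relaxed integrand at $(G(t,x)u,u)$ equals $\hat L^{**}(t,x,u)$, which is finite. So the state $(x,\int_0^\cdot u)$ and the forcing term $(G(\cdot,x)u,u)$ form a relaxed pair of cost $I_c(x,u)$. Apply Theorem 3.5 to this pair. ∎

Compactness is used only to attain the infimum.

**H(K):** (i) $S$ maps integrably bounded sets to relatively compact subsets of $L^1(T;X)$;

(ii) either all the operators $G(t,x)$ are compact, or the norm of $X$ is Fréchet differentiable off the origin.

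Condition (i) holds if $A$ is $m$-accretive and $-A$ generates a compact semigroup, by the theorem of Baras (see Vrabie [20]). It also holds for the evolution triples of [14]. There, bounded subsets of $L^\infty(T;H)$ have relatively compact images by the Aubin-Lions lemma, and truncation together with (2.3) gives the general case.

**Proposition 4.3.** *If $X$ is smooth and hypotheses H(A), H(G), H(U), H(L), H(K) hold, then problem (4.1) has an optimal pair.*

*Proof.* Let $(x_n,u_n)\in P_c$ be a minimizing sequence and put $r_n=\hat L^{**}(\cdot,x_n,u_n)$. Then $\|u_n\|_\infty\le c$ and $|r_n|\le a$. Passing to a subsequence, we may assume that

$$
x_n\to x\ \text{ a.e.},\qquad u_n\rightharpoonup u\ \text{ in } L^2(T;Y),\qquad r_n\rightharpoonup r\ \text{ in } L^1(T).
$$

Put $y=S(G(\cdot,x)u)$, and define

$$
q_n=G(\cdot,x)^*J(x_n-y),\qquad q=G(\cdot,x)^*J(x-y).
$$

The adjoint of a compact operator maps bounded weak$^*$ convergent sequences to norm convergent ones. So either alternative in H(K)(ii) gives $q_n\to q$ a.e. in $Y^*$. By dominated convergence, $q_n\to q$ in $L^1(T;Y^*)$.

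From (2.2) and (2.4) we obtain

$$
\tfrac12\|x_n(t)-y(t)\|^2\le c\int_0^ta\,\|x_n-x\|\,\|x_n-y\|\,ds+2c\|q_n-q\|_1+\int_0^t\langle q,u_n-u\rangle\,ds.
$$

All three terms tend to zero. For the last one, we use the weak convergence and the uniform bound on $u_n$. Hence $x=y$ a.e., and we identify $x$ with $y$.

By H(U)(ii) and (2.4), $\Gamma(t,\cdot)$ is Lipschitz for the Hausdorff distance. So the distance from $(u_n(t),r_n(t))$ to the closed convex set $\Gamma(t,x(t))$ tends to zero a.e. By Mazur's lemma, convex combinations of the tails of $(u_n,r_n)$ converge a.e. to $(u,r)$. Therefore $(u(t),r(t))\in\Gamma(t,x(t))$ a.e.

It follows that $(x,u)\in P_c$, and (4.2) gives $I_c(x,u)\le\int_0^br\,dt=m_c$. ∎

In the next theorem, "all data" means all separable reflexive $Y$ and all $A,x_0,G,U,L$ satisfying H(A), H(G), H(U) and H(L).

**Theorem 4.4.** *For a separable Banach space $X$, the following are equivalent.*

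*(i) $X$ is smooth.*

*(ii) $\mathcal Y_c\subseteq\overline{\mathcal Y}$ for all data.*

*(iii) $m=m_c$ for all data.*

*(iv) Problem (4.1) has an optimal pair for all data satisfying H(K).*

*(v) The relaxation (3.5) is admissible for all data satisfying H(K).*

*If $X$ is not smooth, then (ii)–(v) fail already for $Y=\mathbb R^2$, constant $G$ and $U$, and an $m$-accretive operator with one-dimensional domain.*

*Proof.* Assume (i). Proposition 4.2 gives (ii) and (iii), and Proposition 4.3 gives (iv). If $(x,u)$ is optimal for (4.1), then by Propositions 4.1 and 3.1(ii) the pair $(x,G(\cdot,x)u)$ belongs to $P_r$ and has cost at most $m_c=m=m_r$. Together with Theorem 3.5, this proves (v).

Now suppose that $X$ is not smooth. Then $J(e)$ has more than one element for some unit vector $e$. So there is $k_0$ with $2\kappa:=[e,k_0]+[e,-k_0]>0$. Put

$$
k=\kappa^{-1}\big(k_0-([e,k_0]-\kappa)e\big).
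$$

By (3.4), $[e,k]=[e,-k]=1$. Hence $e$ and $k$ are linearly independent, and $[e,\alpha e+\beta k]=\alpha+|\beta|$.

Take $A=A_{e,0}$, $x_0=0$, $Y=\mathbb R^2$ and $G(\alpha,\beta)=\alpha e+\beta k$. By (3.3) and the Arzelà-Ascoli theorem, H(K) holds. The state produced by the control $(\alpha,\beta)$ is

$$
x=\mu e,\qquad\mu'=\alpha+|\beta|,\qquad\mu(0)=0.
$$

First let $U=\{(0,1),(0,-1)\}$ and $L=\|x\|$. The only original state is $x(t)=te$, whereas $0\in\mathcal Y_c$. Also $m=b^2/2$ and $m_c=0$. So (ii) and (iii) fail.

Next let

$$
U=\{(\beta-1,\beta):|\beta|\le1\},\qquad L(t,x,(\alpha,\beta))=2\|x\|+(b-t)\beta.
$$

The set $U$ is compact and convex, $G$ is injective, and $L$ is affine in the control. By Lemma 2.2 and Propositions 3.1(i) and 4.1, both (3.5) and (4.1) coincide with the original problem.

Since $\beta=\mu'+1-|\beta|$, integration by parts gives

$$
I=\int_0^b(2|\mu|+\mu)\,dt+\int_0^b(b-t)(1-|\beta|)\,dt\ge0.
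$$

When $|\beta|=1$ we have $\mu'=\beta$. So rapid alternation between $\beta=1$ and $\beta=-1$ on intervals of equal length shows that $m=0$. A pair of zero cost would have $\mu\equiv0$ and $|\beta|=1$ a.e., hence $|\mu'|=1$ a.e. This is impossible, so (iv) and (v) fail. ∎

**Remark 4.5.** In a Hilbert space, and for $G$ of linear growth, Propositions 4.2 and 4.3 give back [14, Theorem 3.5]. The approximation of states and the equality of values hold without the compact embedding assumed there. We do not know whether H(K)(ii) can be omitted from Proposition 4.3.

One might hope to restore admissibility in nonsmooth spaces by using Young measures. However, the Young measure of a sequence of controls need not determine the limiting state.

**Example 4.6.** On $X=\ell_1^2$ let $A(\xi,\mu)=\{(s,-|s|):s\in\operatorname{Sign}\xi\}$, where $\operatorname{Sign}0=[-1,1]$. For two points of the graph we have

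$$
|\xi-\bar\xi+\lambda(s-\bar s)|=|\xi-\bar\xi|+\lambda|s-\bar s|,\qquad
\big|\mu-\bar\mu-\lambda(|s|-|\bar s|)\big|\ge|\mu-\bar\mu|-\lambda|s-\bar s|.
$$

The resolvent equation can be solved one coordinate at a time. So $A$ is $m$-accretive, and it is also bounded and everywhere defined.

With forcing term $(u,0)$ and $x_0=0$, the system is $\xi'+s=u$, $\mu'=|s|$. Let $u$ run periodically through the values $2,0,-2,0$ on intervals of length $1/n$. Then $|s|=1$ a.e. If $u$ runs through $2,-2,0,0$ instead, then $|s|=1$ for a time $8/(3n)$ in each period, and $s=0$ for the rest of it. In both cases $|\xi|\le1/n$.

The two sequences generate the same Young measure, but their states converge to $(0,t)$ and $(0,2t/3)$ respectively.

## 5. The number of switchings

In this section $T=[0,1]$, $\dim X\ge2$, and the system is $x'+Ax\ni u$ with $A$ $m$-accretive. An *$N$-step function* is a function that is constant on each interval $[j/N,(j+1)/N)$. Define

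$$
E_X(N)=\sup\ \inf\{\|Su-Sw\|_\infty:\ u\text{ an $N$-step function with values in } U\}.
$$

The supremum is over all $A$, all $x_0\in\overline{D(A)}$, all nonempty subsets $U$ of the closed unit ball, and all $N$-step functions $w$ with values in $\overline{\operatorname{conv}}\,U$.

The modulus of convexity of $X^*$ is

$$
\delta(\varepsilon)=\inf\Big\{1-\tfrac12\|\varphi+\psi\|:\ \varphi,\psi\in X^*,\ \|\varphi\|=\|\psi\|=1,\ \|\varphi-\psi\|\ge\varepsilon\Big\}.
$$

The quotient $\delta(\varepsilon)/\varepsilon$ is nondecreasing on $(0,2]$ (Lindenstrauss-Tzafriri [18, Section 1.e]). In particular, $\delta(\varepsilon)\le\varepsilon/2$.

The upper bound comes from a greedy choice, as in the approximation of convex combinations by Donahue-Gurvits-Darken-Sontag [11].

**Proposition 5.1.** *If $0<\varepsilon\le2$ and $\delta(\varepsilon)>1/N$, then $E_X(N)\le6\varepsilon$.*

*Proof.* Put $\tau=1/N$, so that $2\tau<\varepsilon$. We first show that

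$$
[\bar z,v]\le-[z,-v]+\varepsilon\|v\|\quad\text{whenever }\|z\|\ge\varepsilon\text{ and }\|\bar z-z\|\le2\tau.\tag{5.1}
$$

Let $\varphi$ and $\psi$ be unit functionals norming $z$ and $\bar z$, and put $\theta=\|\varphi-\psi\|$. Since $\langle\varphi-\psi,\bar z\rangle\le0$, we have

$$
\delta(\theta)\le1-\frac{\langle\varphi+\psi,z\rangle}{2\|z\|}=\frac{\langle\varphi-\psi,z\rangle}{2\|z\|}\le\frac{\langle\varphi-\psi,z-\bar z\rangle}{2\|z\|}\le\frac{\tau\theta}{\varepsilon}.
$$

If $\theta\ge\varepsilon$, monotonicity of the quotient gives $\delta(\varepsilon)\le\tau$, a contradiction. So $\theta<\varepsilon$ for all such $\varphi$ and $\psi$, which proves (5.1).

Let $t_j=j\tau$ and $T_j=[t_j,t_{j+1}]$, and let $w_j$ be the value of $w$ on $[t_j,t_{j+1})$. Suppose that $u$ has been chosen on $[0,t_j)$, and put $d_j=\|Su(t_j)-Sw(t_j)\|$. Denote by $z^v$ the function $Su-Sw$ on $T_j$ obtained by continuing $u$ with the constant $v$. Put $z=z^{w_j}$.

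By Lemma 2.1, $\|z(\cdot)\|$ is nonincreasing on $T_j$, and $\|z^v-z\|\le2\tau$ there for $v\in U$. If $\|z(t_{j+1})\|<\varepsilon$, any $v\in U$ gives $d_{j+1}\le2\varepsilon$.

Otherwise $\|z\|\ge\varepsilon$ throughout $T_j$. The function

$$
\Phi(v)=\int_{T_j}[z(t),w_j-v]\,dt
$$

is convex and continuous, and it vanishes at $w_j\in\overline{\operatorname{conv}}\,U$. So some $v\in U$ satisfies $\Phi(v)\ge-\varepsilon\tau$. For this choice, (2.1) and (5.1) give

$$
d_{j+1}\le d_j+\int_{T_j}[z^v,v-w_j]\,dt\le d_j-\Phi(v)+2\varepsilon\tau\le d_j+3\varepsilon\tau.
$$

By induction, $d_j\le2\varepsilon+3\varepsilon t_j\le5\varepsilon$. Between the nodes the error grows by at most $2\tau<\varepsilon$. ∎

**Proposition 5.2.** *Let $N\ge4$, $0<\varepsilon\le2$ and $\delta(\varepsilon)<1/N$. Then there are a Lipschitz $m$-accretive map $A:X\to X$ with $A0=0$ and a vector $k$ with $\|k\|\le1$ that have the following property. If $x_0=0$ and $u:T\to\{k,-k\}$ is piecewise constant with at most $N$ pieces, of arbitrary lengths, then $\|Su\|_\infty\ge\varepsilon/216$.*

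*Proof.* Choose unit functionals $\varphi,\psi$ such that $p=(\varphi+\psi)/2$ and $q=(\varphi-\psi)/2$ satisfy $\|p\|>1-1/N$ and $\|q\|\ge\varepsilon/2$.

For $|s|\le1$ we have $\|p+sq\|\ge2\|p\|-\|p-sq\|\ge2\|p\|-1$. For $|s|\ge1$, convexity gives $\|p+sq\|\ge1$. The norm of $p$ on $\ker q$ is the distance from $p$ to $\mathbb Rq$. So there is a unit vector $e$ with

$$
q(e)=0,\qquad\gamma:=p(e)>1-\frac2N\ge\frac12.
$$

Similarly, for every $s\in\mathbb R$,

$$
\|q+sp\|\ge\max\{|s|\gamma,\ \|q\|-|s|\}\ge\frac{\gamma\|q\|}{1+\gamma}>\frac\varepsilon6.
$$

So there is $k$ with $\|k\|\le1$, $p(k)=0$ and $q(k)=\sigma:=\varepsilon/6$.

The map $Bx=\max\{\varphi(x),\psi(x)\}e=(p(x)+|q(x)|)e$ is nonexpansive. Hence $A=4N(\mathrm{id}-B)$ is Lipschitz and $m$-accretive. For $x=Su$, the functions $\xi=p(x)$ and $\zeta=q(x)$ vanish at $0$ and satisfy

$$
\zeta'=-4N\zeta+q(u),\qquad\xi'=-4N(1-\gamma)\xi+4N\gamma|\zeta|.
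$$

The first equation gives $|\zeta|\le\sigma/(4N)$. Integrating it over an interval $T'$ on which $u$ is constant, we obtain

$$
4N\int_{T'}|\zeta|\,dt\ge\sigma\,\mathrm{length}(T')-\frac{\sigma}{2N}.
$$

There are at most $N$ such intervals, so $4N\int_0^1|\zeta|\,dt\ge\sigma/2$.

Now integrate the second equation. Since $0\le4N(1-\gamma)\le8$,

$$
9\|x\|_\infty\ge\xi(1)+4N(1-\gamma)\int_0^1\xi\,dt\ge\frac{\gamma\sigma}2\ge\frac{\varepsilon}{24}.\qquad∎
$$

**Theorem 5.3.** *If $\dim X\ge2$, $N\ge4$ and $\varepsilon_N=\sup\{\varepsilon\in[0,2]:\delta(\varepsilon)\le1/N\}$, then*

$$
\frac{\varepsilon_N}{216}\le E_X(N)\le6\,\varepsilon_N.
$$

*The lower bound remains valid if the operators are required to be Lipschitz, $U$ has two points, $w=0$, and the switching times may be chosen freely.*

*Proof.* If $\varepsilon_N<2$, apply Proposition 5.1 with $\varepsilon\downarrow\varepsilon_N$. If $\varepsilon_N=2$, use the trivial bound $E_X(N)\le2$.

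For $0<\varepsilon<\varepsilon_N$, monotonicity of $\delta(\varepsilon)/\varepsilon$ gives $\delta(\varepsilon)<1/N$. Apply Proposition 5.2 with $U=\{k,-k\}$ and $w=0$, for which $Sw=0$. Then let $\varepsilon\uparrow\varepsilon_N$. ∎

**Remark 5.4.** Theorem 4.4 says that convexification works for each operator exactly when $X$ is smooth. Theorem 5.3 says that rounding works uniformly in the operator exactly when $X^*$ is uniformly convex, that is, when $X$ is uniformly smooth. For $X=L^p(0,1)$ with $1<p<\infty$, the known moduli [18] give

$$
E_X(N)\asymp N^{-\min\{1/2,\ 1-1/p\}}.
$$

Even in the Euclidean plane the order is $N^{-1/2}$. First-order rounding estimates, such as those of Hante-Sager [15] for semilinear systems, therefore have no analogue that is uniform over monotone operators.
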